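# Sharp-Order Gross-Error Exponents of Polynomial Quaternion Estimators with One, Two or Three Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several fast attitude estimators evaluate a polynomial in the measured vectors and normalize the result. Their singularities are handled by sequential rotations, which supply four formulas to choose from. This paper determines how reliable such an estimator can be with only $m=1,2$ or $3$ formulas of degree $D$. The reference vectors and the arithmetic are exact, the measurements are unnormalized with isotropic Gaussian noise of size $\sigma$, and the coefficients do not depend on $\sigma$. As $\sigma\to0$, the worst-case probability of a gross error cannot decay faster than a power of $\sigma$, and the best exponent is of order $D^{m+1}$. For frame-covariant formulas, such as the Peng–Choukroun estimator and QUEST with finitely many Newton steps, the best exponent is only of order $D$. The order $D^{m+1}$ is attained by explicit estimators. At sufficiently high degree, their bias and covariance match those of the q-method to any prescribed order in $\sigma$, uniformly over all attitudes, even with a single formula.

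**Keywords:** attitude quaternion, sequential rotations, singularity, gross error, lower bound, Gaussian noise

## 1 Introduction

Attitude is often computed from a single frame of vector measurements. The least-squares estimate solves Wahba's problem [1], and the q-method obtains it as the dominant eigenvector of a symmetric $4\times4$ matrix [2, Chap. 5]. Faster methods include TRIAD [3], QUEST [4], and the two-vector solutions of [5, 6, 7]. Peng and Choukroun [8] analyze a particularly simple estimator, which normalizes a quadratic polynomial in two measurements. They list the attitudes at which the polynomial vanishes, and avoid them by the sequential rotations of [4], evaluating it in one of four reference frames. They also expand its bias and covariance in powers of the noise.

Those expansions divide by the norm of the noise-free polynomial, so they give no information at singular attitudes. Some singularity is forced by topology. Xiang and Li [9] use the Borsuk–Ulam theorem to show that any three continuous maps from rotations to unit quaternions are simultaneously wrong by $180^\circ$ at some rotation, and they show that four maps suffice. A normalized polynomial, however, need not be continuous, and it can be exact at almost every attitude. Their theorem therefore gives no failure probability. It leaves open how much a better formula can compensate for missing sequential rotations.

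The present paper answers that question up to constant factors in the exponent, under the model of Section 2. With $m\le3$ formulas of degree $D$, the best gross-error probability is $\sigma^{\Theta(D^{m+1})}$. Newton and power iterations belong to a covariant class whose best probability is $\sigma^{\Theta(D)}$, so an optimal estimator must break their symmetry.

Three ideas are borrowed. The chain of powers in Eq. (7) is the standard example of a large Łojasiewicz exponent [10, Example 1]. Bounding small values of a polynomial by counting critical points follows [10, 11]. The splitting of an attitude into a minimum-angle rotation and a rotation about one observation is used in [5, 6]. The main new step is to turn the local example of [10] into estimators that are valid at every attitude.

Section 2 gives the model and the results. Section 3 proves the lower bounds. Section 4 develops the estimators, and Section 5 analyzes them under Gaussian noise. Section 6 concludes.

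## 2 Quaternion Estimation using Polynomial Formulas

### 2.1 Preliminaries

Vectors are identified with pure quaternions in $\mathbb H=\mathbb R^4$, and a unit quaternion $q$ acts by $A(q)v=qv\bar q$. Fix $n\ge2$ unit reference vectors $r=(r_1,\dots,r_n)$, with $r_1$ and $r_2$ not collinear. The measurements $b=(b_1,\dots,b_n)$ are

$$b_\nu=A(q)r_\nu+\sigma\tau_\nu\xi_\nu, \tag{1}$$

where the $\tau_\nu>0$ are fixed and the $\xi_\nu$ are independent standard Gaussian vectors. The angular error of a quaternion $f\neq0$ is

$$\operatorname{err}(f,q)=2\arccos\big(|\langle f,q\rangle|/|f|\big),$$

and $\operatorname{err}(0,q)=\pi$. Fix $\vartheta\in(0,\pi)$. An error is *gross* if it exceeds $\vartheta$.

Davenport's matrix is the symmetric operator $K(b)f=-\sum_\nu\tau_\nu^{-2}b_\nu f r_\nu$. It satisfies $\langle q,Kq\rangle=\sum_\nu\tau_\nu^{-2}\langle b_\nu,A(q)r_\nu\rangle$. Its dominant unit eigenvector $q^*$, the q-method estimate, therefore maximizes the likelihood.

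### 2.2 Closed-form estimators

An *estimator of type $(m,D)$* consists of $m$ nonzero polynomial maps $F_1,\dots,F_m:\mathbb R^{3n}\to\mathbb H$ of degree at most $D$, and a measurable rule that selects one of them from the data. The estimate $\hat q$ is the selected value, normalized. The coefficients may depend on the $r_\nu$ and $\tau_\nu$, but not on $\sigma$. Rational formulas are included by clearing denominators. Square roots before the final normalization are excluded.

A formula is *covariant* if $F(b)=\Phi(b)p$, where $p$ is a constant quaternion and $\Phi$ is a polynomial $4\times4$ matrix of degree at most $D$ satisfying

$$\Phi(A(g)b)(gf)=g\,\Phi(b)f\qquad\text{for all } f\in\mathbb H,\ |g|=1 .$$

Examples are the columns of any polynomial in $K$, and the QUEST formula $\operatorname{adj}(\lambda I-K)p$ with $\lambda$ obtained by finitely many Newton steps from a constant.

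The estimator of [8] is also covariant. With $s_\nu=(b_\nu+r_\nu)/2$ and $d_\nu=(b_\nu-r_\nu)/2$, it reads in the present convention

$$F=s_1\cdot d_2-d_1\times d_2=\Phi(b)1,\qquad \Phi(b)f=-\tfrac14\big[b_1(b_2f-fr_2)+(b_2f-fr_2)r_1\big]. \tag{2}$$

Its sequential rotations amount to replacing $p=1$ by $\mathbf i$, $\mathbf j$ or $\mathbf k$.

Let $\varepsilon(\sigma)$ be the supremum over $q$ of the probability of a gross error, and let $\bar\varepsilon(\sigma)\le\varepsilon(\sigma)$ be its average over uniformly distributed $q$. The *gross-error exponent* is

$$\kappa=\liminf_{\sigma\to0}\frac{\ln\varepsilon(\sigma)}{\ln\sigma}.$$

Formula (2) alone has $\kappa=0$. Indeed, at the half-turn $q=r_1$, the ratio $F/\sigma$ converges to a nondegenerate Gaussian vector in a three-dimensional subspace, and such a vector makes a gross error with positive probability.

### 2.3 Main results

**Theorem 1.** *Let $m\in\{1,2,3\}$ and $D\ge1$. Under model (1), every estimator of type $(m,D)$ satisfies*

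$$\bar\varepsilon(\sigma)\ \ge\ \gamma\,\sigma^{6(8mD)^{m+1}}$$

*for some $\gamma>0$ and all sufficiently small $\sigma$. If its formulas are covariant, the exponent can be replaced by $C_0D$, where $C_0$ is an absolute constant.*

**Theorem 2.** *Let $m\in\{1,2,3\}$ and let $N\ge2$ be even. Under model (1), there is an estimator of type $(m,21N)$ such that, for all sufficiently small $\sigma$,*

$$\varepsilon(\sigma)\le\sigma^{N^{m+1}-7},\qquad \sup_q\Pr\{\operatorname{err}(\hat q,q^*)>\sigma^{N-1}\}\le\sigma^{N^{m+1}-7}. \tag{3}$$

*Choose the signs of $\hat q$ and $q^*$ nearest to $q$. For $N\ge4$, the biases and covariance matrices of the two estimates differ by $O(\sigma^{N-1})$, uniformly in $q$.*

Table 1 summarizes the consequences. The covariant estimators of linear exponent, and the classical last row, are verified in Section 5.

**Table 1.** Supremum of $\kappa$ over estimators of type $(m,D)$, as $D\to\infty$.

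| Number of formulas | All formulas | Covariant formulas |
|:-:|:-:|:-:|
| 1 | $\Theta(D^2)$ | $\Theta(D)$ |
| 2 | $\Theta(D^3)$ | $\Theta(D)$ |
| 3 | $\Theta(D^4)$ | $\Theta(D)$ |
| 4 | $\infty$ | $\infty$ |

## 3 Unavoidable Singular Cases

For almost every noise realization there is an attitude at which all the formulas are nonzero and wrong by $180^\circ$. This section proves that fact, then bounds from below the size of the surrounding set of gross errors. Let $\mathbb S^m$ be the unit sphere of a fixed subspace $\mathbb R^{m+1}\subseteq\mathbb H$. This is where $m\le3$ is needed.

### 3.1 Simultaneous errors

**Lemma 1.** *For almost every $x\in\mathbb R^{3n}$ there is $q\in\mathbb S^m$ such that every $F_\ell(A(q)x)$ is nonzero and orthogonal to $q$.*

**Proof.** The conditions $\langle F_\ell(b),Q(b)\rangle=0$ are $m$ homogeneous linear equations in $m+1$ unknowns over the field of rational functions. They have a nonzero polynomial solution $Q:\mathbb R^{3n}\to\mathbb R^{m+1}$.

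By Hironaka's elimination of indeterminacy [12], there is a composition of blow-ups $\varphi:X\to\mathbb R^{3n}$ such that $[Q\circ\varphi]$ extends to a smooth map $X\to\mathbb{RP}^m$. Here $X$ is a smooth manifold of dimension $3n$ without boundary. The map $\varphi$ is proper, and it is a diffeomorphism over the complement of a proper algebraic set $Z$. Enlarge $Z$ to contain the zeros of $Q$ and of each $F_\ell$. Its preimage is a proper algebraic subset of $X$ and has measure zero. Let $R:X\to SO(3)$ be the rotation represented by the extended map.

Fix $x$, and set

$$H(z,t)=\varphi(z)-t\,R(z)x,\qquad (z,t)\in X\times[0,1].$$

This map is proper because its second term is bounded. Suppose that $H(\cdot,1)$ misses $0$. It then misses a neighborhood of $0$. By Sard's theorem, that neighborhood contains a regular value $a\notin Z$ of $H$. The point $a$ is also a regular value of $\varphi$, with exactly one preimage. Thus $H^{-1}(a)$ is a compact one-dimensional manifold with exactly one boundary point, which is impossible.

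It follows that the smooth map $z\mapsto R(z)^{-1}\varphi(z)$ is onto $\mathbb R^{3n}$. It sends $\varphi^{-1}(Z)$ to a null set. For any $x$ outside that set, there is $b\notin Z$ with $b=A(q)x$ and $q=Q(b)/|Q(b)|$. This $q$ has the required properties. ∎

### 3.2 Small critical values

Let $G(t,v)$ be a polynomial with $G(t,0)\not\equiv0$. If $G(t,v)=0$, with $v$ in a bounded set and $t>0$ small, then $|G(t,0)|=|G(t,0)-G(t,v)|\le C|v|$. Hence, for some $\gamma>0$,

$$|v|\ge\gamma\,t^{\deg_tG}. \tag{4}$$

**Lemma 2.** *Let $P(q,t)$ be a real polynomial of degree at most $d$ on $\mathbb R^{m+1}\times\mathbb R$. There is $\gamma>0$ such that, for small $t>0$, every nonzero critical value $v$ of $P(\cdot,t)$ on $\mathbb S^m$ satisfies $|v|\ge\gamma t^{2d^{m+1}}$.*

**Proof.** Let $W\subset\mathbb C^{m+1}\times\mathbb C$ be defined by $\sum q_i^2=1$ and the equations $q_i\partial_jP=q_j\partial_iP$. Let $\Delta\subset\mathbb C^2$ be its image under $(q,t)\mapsto(t,P)$. A polynomial has finitely many critical values on a smooth complex variety, so the constructible set $\Delta$ has finite fibers over $t$. Up to finitely many points, it is therefore a finite union of curves.

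Let $G(t,v)$ be a square-free equation of those curves other than the line $v=0$, with $G=1$ if there are none. Then $G(t,0)\not\equiv0$, and for small $t>0$ every nonzero critical value is a root of $G(t,\cdot)$.

For generic $v_0$, the line $v=v_0$ meets $\Delta$ in exactly $\deg_tG$ points. The coordinate $t$ is then constant on each irreducible component of $W\cap\{P=v_0\}$, so there are at least $\deg_tG$ components.

By the Bézout inequality [13, Prop. 2.3], any family of polynomials of degree at most $d$ cuts a variety of degree $\delta$ and dimension $k$ in at most $\delta d^k$ irreducible components. The quadric in $\mathbb C^{m+1}\times\mathbb C$ has $\delta=2$ and $k=m+1$. Thus $\deg_tG\le2d^{m+1}$, and Eq. (4) applies. ∎

### 3.3 Proof of Theorem 1

By isotropy, $b$ has the law of $A(q)(r+\sigma\xi)$, where $\xi=(\tau_\nu\xi_\nu)_\nu$. By Fubini's theorem, for almost every $\xi$, Lemma 1 applies to $x=r+t\xi$ for almost every $t>0$. Fix such a $\xi$, and put $\eta=\cos(\vartheta/2)$. Evaluating $F_\ell$ at $q(r+t\xi)\bar q$, define

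$$P_\ell(q,t)=\eta^2|F_\ell|^2-\langle F_\ell,q\rangle^2,\qquad v(t)=\max_{q\in\mathbb S^m}\min_\ell P_\ell(q,t).$$

At a unit $q$ where all the $P_\ell$ are positive, every selection rule makes a gross error. The function $v$ is semialgebraic, and by Lemma 1 it is positive almost everywhere. It is therefore positive for all small $t>0$. We claim that

$$v(t)\ge\gamma_\xi\,t^{\alpha}\quad\text{for small }t>0, \tag{5}$$

with $\gamma_\xi>0$, where $\alpha=2(8mD)^{m+1}$ in general and $\alpha=C_1D$ in the covariant case.

**General formulas.** Each $P_\ell$ has degree at most $6D+2$, so $P=\prod_\ell P_\ell$ has degree at most $8mD$. Maximize $P(\cdot,t)$ over the compact subset of $\mathbb S^m$ where all $P_\ell\ge0$. The maximum is positive, so it is attained where all $P_\ell>0$, and it is a critical value. Lemma 2 bounds it from below. Since the factors are bounded above, Eq. (5) follows.

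**Covariant formulas.** Here $F_\ell=q\,M_\ell(t)(\bar qp_\ell)$, where $M_\ell(t)=\Phi_\ell(r+t\xi)$ has degree at most $D$ in $t$. Thus $v(t)=\Psi(M(t),p,\eta)$, where $\Psi$ is a semialgebraic function determined by $m$ alone. Its graph is described by sign conditions on finitely many polynomials, of degree at most an absolute constant $C_1$.

At each point of the graph, one of these polynomials vanishes without vanishing identically in $v$. Otherwise all the signs would be locally constant in $v$, which is impossible on a graph. Hence $v(t)$ is a root of one of finitely many nonzero polynomials $G(t,v)$ with $\deg_tG\le C_1D$. Dividing out powers of $v$ and applying Eq. (4) gives Eq. (5).

**Probability bound.** The $P_\ell$ are Lipschitz in $q$ on the unit sphere of $\mathbb H$, uniformly for $0\le t\le1$. By Eq. (5), they are all positive on a ball of radius proportional to $t^\alpha$. The fraction of attitudes giving a gross error is therefore at least $\gamma'_\xi t^{3\alpha}$ for small $t$. Averaging over $\xi$ and applying Fatou's lemma gives $\liminf_{\sigma\to0}\sigma^{-3\alpha}\bar\varepsilon(\sigma)>0$. ∎

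## 4 Development of the Estimators

The estimators are built in two stages. This section constructs starting quaternions, one of which stays away from orthogonality to the attitude outside a very small set of data. Section 5 refines them by power iteration.

### 4.1 Definitions and notations

Choose the reference frame so that $r_1=\mathbf i$ and $r_2=\beta_1\mathbf i+\beta_2\mathbf j$, with $\beta_2>0$. Then $b'=(b_2-\beta_1b_1)/\beta_2$ is a measurement of $\mathbf j$.

Let $T_\rho\subset\mathbb R^6$ be the set of pairs $(b_1,b')$ within distance $\rho$ of an orthonormal pair. On this set, Gram–Schmidt orthogonalization defines the TRIAD quaternion $\pm q_T$, which satisfies

$$A(q_T)\mathbf i=b_1/|b_1|,\qquad A(q_T)\mathbf j=b'+O(\rho).$$

It is used only in the analysis. Throughout, $N\ge2$ is a fixed even integer and $\rho$ is sufficiently small. Constants may depend on $N$, but not on $\rho$ or on the point of $T_\rho$.

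**Proposition 1.** *For $m\in\{1,2,3\}$ there are polynomial maps $S_1,\dots,S_m:\mathbb R^6\to\mathbb H$ of degree at most $18N$, and $\gamma>0$, with the following property. Outside a subset of $T_\rho$ of volume $O(\rho^{N^{m+1}})$, some $\ell$ satisfies*

$$|\langle S_\ell,q_T\rangle|\ge\gamma|S_\ell|>0. \tag{6}$$

The proof rests on two lemmas, followed by one case for each value of $m$.

### 4.2 Deterministic analysis

In both lemmas, $c,s\ge0$ satisfy $c^2+s^2=1$, and $e\in\mathbb R^m$ is a unit vector. The first lemma shows that two terms can be added without cancellation.

**Lemma 3.** *Fix $L\ge1$ and $0<c_0<1/2$, and put $\Lambda=2L^2/c_0$. Let $\sqrt\rho\le1/(4\Lambda L)$. Suppose that $y\in\mathbb R^m$, $|y|\le L$, $0\le E\le L$, and*

1. *$E\ge1/L$ if $c>c_0$;*
2. *$y\ne0$ and $E\le L|y|$ if $c\le c_0$;*
3. *$\langle y,e\rangle\ge0$ if $\sqrt\rho\le c\le c_0$.*

*Then*
$$|\Lambda Ec\,e+sy|\ \ge\ \frac{\Lambda E+|y|}{2\Lambda L+2}\ >\ 0 .$$

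**Proof.** If $c>c_0$, the left side is at least $2L-L=L$, while $\Lambda E+|y|\le(\Lambda+1)L$.

If $c\le c_0$, then $s>3/4$ and $\Lambda E+|y|\le(\Lambda L+1)|y|$. For $c\ge\sqrt\rho$, condition 3 makes the left side at least $s|y|$. For $c<\sqrt\rho$, it is at least $(s-\Lambda L\sqrt\rho)|y|\ge|y|/2$. ∎

The second lemma produces the exponent $N^{m+1}$.

**Lemma 4.** *Suppose that $u_0=c^2+O(\rho)$ and $u=(u_1,\dots,u_m)=cs\,e+O(\rho)$. Define*

$$y_\ell=u_\ell-u_{\ell-1}^N\quad(1\le\ell\le m),\qquad E=|y|^2+u_m^N. \tag{7}$$

*For every sufficiently small $c_0$ there is $L$ such that, for small $\rho$, the hypotheses of Lemma 3 hold unless*

$$c\le c_0\quad\text{and}\quad|y|<\rho^{N^{m+1}}. \tag{8}$$

**Proof.** Both $y$ and $E$ are bounded. As a function of $(u_0,u)$, the quantity $E$ is nonnegative and vanishes only at the origin. If $c>c_0$, then $u_0\ge c_0^2/2$, so condition 1 follows by compactness.

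Let $c\le c_0$ and $|y|\ge\rho^{N^{m+1}}$. Then $|u|\le2c_0$ and, since $c\le s$, we have $|u_0|\le|u|+O(\rho)$. There are two possibilities.

- If $|u|\ge\rho$, then $|y-u|=O(|u|^N)\le|u|/4$ for small $c_0$. Hence $u_m^N=O(|y|)$.
- If $|u|<\rho$, then $u_0=O(\rho)$. Induction on $u_\ell=y_\ell+u_{\ell-1}^N$ gives $u_\ell=O(|y|+\rho^{N^\ell})$. Hence $u_m^N=O(|y|+\rho^{N^{m+1}})=O(|y|)$.

This proves condition 2. If also $c\ge\sqrt\rho$, then both $|u|$ and $\langle u,e\rangle$ equal $cs+O(\rho)$, with $cs\ge\sqrt\rho/2$. Thus $|u|\ge\rho$ and $\langle u,e\rangle\ge|u|/2$. The first possibility gives $\langle y,e\rangle\ge|u|/4$, which is condition 3. ∎

### Case A: three formulas

Write $q_T=s+ce$, where $e$ is a pure unit quaternion. The matrix $B=[\,b_1,\ b',\ b_1\times b'\,]$ equals $A(q_T)+O(\rho)$. Define

$$u_0=(3-\operatorname{tr}B)/4,\qquad [u\times]=(B-B^T)/4,$$

where $[u\times]$ is the cross-product matrix. By the Rodrigues formula, these satisfy the assumptions of Lemma 4. With $y$ and $E$ from Eq. (7), set

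$$S_1=y_1+\Lambda E\,\mathbf i,\qquad S_2=y_2+\Lambda E\,\mathbf j,\qquad S_3=y_3+\Lambda E\,\mathbf k .$$

These have degree at most $4N$. The numbers $\langle S_\ell,q_T\rangle$ are the components of $\Lambda Ec\,e+sy$, and $|S_\ell|\le\Lambda E+|y|$. Lemma 3 therefore gives Eq. (6) outside the set (8).

At $(b_1,b')=(\mathbf i,\mathbf j)$, the differential of $y$ equals that of $u$, which has rank three. For small $c_0$ and $\rho$, the set (8) lies in a neighborhood of this point on which $y_1,y_2,y_3$ are part of a coordinate system. Its volume is $O(\rho^{3N^4})$.

### Case B: two formulas

Identify $\mathbb R^2$ with $\mathbb C=\mathbb R+\mathbb R\mathbf i$, so that $\mathbb H=\mathbb C\oplus\mathbb C\mathbf j$. Write

$$b_1=x\,\mathbf i+w\,\mathbf j,\qquad x\in\mathbb R,\quad w=w_1+w_2\mathbf i .$$

Discard the null set $w=0$, and put $\omega=w/|w|=\omega_1+\omega_2\mathbf i$. Let $\theta$ be the angle between $\mathbf i$ and $b_1$, and let $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$. Then

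$$|w|=2|b_1|cs,\qquad 1+x=2c^2+O(\rho),\qquad 1-x=2s^2+O(\rho). \tag{9}$$

The minimum-angle rotation from $\mathbf i$ to $b_1/|b_1|$ is $a=c+s\,\mathbf i\omega\mathbf j$. Since $\bar aq_T$ fixes $\mathbf i$, we have $q_T=az$ for a unit complex number $z$.

Apply Lemma 4 with $u_0=(1+x)/2$, $u=w/2$ and $e=\omega$. Regard $y$ as a complex number, and set

$$S_1=\Lambda E+\mathbf i\,y\,\mathbf j,\qquad S_2=S_1\mathbf i .$$

These have degree at most $2N$. The component of $\bar aS_1$ in $\mathbb C$ is $\mu=\Lambda Ec+s\,\omega\bar y$. Consequently

$$\langle S_1,q_T\rangle^2+\langle S_2,q_T\rangle^2=(\operatorname{Re}\bar z\mu)^2+(\operatorname{Re}\bar z\mu\mathbf i)^2=|\Lambda Ec\,\omega+sy|^2 .$$

Lemma 3 gives Eq. (6) outside the set (8). The map $(x,w)\mapsto(u_0,y)$ is a triangular bijection with constant Jacobian, so this set has volume $O(\rho^{2N^3})$.

### Case C: one formula

Keep the notation of Case B. The factors $a$ and $z$ of $q_T$ are treated separately, each by a rational function of degree $O(N)$.

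**The factor $a$.** Let $h(x)$ be the Taylor polynomial of $\sqrt x$ at $x=1$ of degree $N-1$. Then $(1-x)^N$ divides $h^2-x$. Define

$$\psi=\omega_1-h(x)\omega_2,\qquad Y=|w|-(1+x)^N\psi,$$

$$U=Y^2+|w|^N,\qquad V=(\omega_1^2-x\omega_2^2)^{2N},\qquad E'=\frac U{U+V}.$$

The quadratic form in $V$ is chosen because it is definite near $x=-1$ and almost divisible by $\psi$ near $x=1$.

Discard the set where $|Y|<\rho^{N^2}$. For fixed $x$ and $\omega$, this condition confines $|w|$ to an interval of length $2\rho^{N^2}$. The discarded volume is therefore $O(\rho^{N^2})$. We now verify the hypotheses of Lemma 3 for the bounded quantities $y=Y$ and $E=E'$, with $e=1$.

First let $c\le c_0$, with $c_0$ small. By Eq. (9), $x\le-1/2$, so $V\ge4^{-N}$ and $E'=O(U)$. Also $|w|\le3c_0$ and $|1+x|\le|w|+O(\rho)$.

- If $|w|\ge\rho$, then $\big|Y-|w|\big|=O(|w|^N)\le|w|/2$. Hence $Y\ge|w|/2>0$ and $U=O(Y)$.
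- If $|w|<\rho$, then $|w|\le|Y|+O(\rho^N)$. Hence $U=O(|Y|+\rho^{N^2})=O(|Y|)$.

This proves condition 2. Condition 3 holds because $\sqrt\rho\le c\le c_0$ implies $|w|\ge\rho$.

Now let $c>c_0$. Then $1+x\ge c_0^2$, so the definition of $Y$ gives $\psi=O(|w|+|Y|)$. Equation (9) gives $1-x=O(|w|+\rho)$. Therefore

$$\omega_1^2-x\omega_2^2=\psi\,(\omega_1+h\omega_2)+(h^2-x)\,\omega_2^2=O(|w|+|Y|+\rho^N).$$

Since $Y^2\ge\rho^{2N^2}$, it follows that $V=O(|w|^{2N}+Y^{2N}+\rho^{2N^2})=O(U)$. Thus $E'$ is bounded below, which is condition 1.

With the gain $\Lambda'$ supplied by Lemma 3, put $S'=\Lambda'E'+Y\,\mathbf i\omega\mathbf j$. The component of $\bar aS'$ in $\mathbb C$ is the real number $\mu'=\Lambda'E'c+sY$, and

$$|\mu'|\ge\gamma'|S'|>0. \tag{10}$$

**The factor $z$.** The rotation $A(a)$ fixes $\mathbf i\omega\mathbf j$ and sends $\omega\mathbf j$ to $\cos\theta\,\omega\mathbf j-\sin\theta\,\mathbf i$. Moreover, $A(q_T)\mathbf j=A(a)(z^2\mathbf j)$. Taking components along the two image vectors gives

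$$\zeta:=\omega\Big[\langle b',\,x\,\omega\mathbf j-|w|\,\mathbf i\rangle+\mathbf i\,\langle b',\,\mathbf i\omega\mathbf j\rangle\Big]=z^2+O(\rho). \tag{11}$$

This estimate is uniform, however small $|w|$ is.

Choose the sign of $q_T$ so that $z=\tilde c+\tilde se\,\mathbf i$, with $\tilde c,\tilde s\ge0$ and $e=\pm1$. Apply Lemma 4 to $(\tilde c,\tilde s)$, with $m=1$, $u_0=(1+\operatorname{Re}\zeta)/2$ and $u_1=(\operatorname{Im}\zeta)/2$. Set $S''=\Lambda E+y\,\mathbf i$. Outside the set (8), Lemma 3 gives

$$|\operatorname{Re}(\bar zS'')|=|\Lambda E\tilde c\,e+\tilde sy|\ge\gamma''|S''|>0. \tag{12}$$

For fixed $b_1$, the two inner products in Eq. (11) are taken with orthogonal vectors of lengths $|b_1|$ and $1$. The map $(u_0,u_1)\mapsto(u_0,y)$ preserves area. The set (8) therefore has volume $O(\rho^{N^2})$.

**The product.** Multiplication by complex numbers on either side preserves $\mathbb C\mathbf j$, so

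$$\langle S'S'',q_T\rangle=\operatorname{Re}(\bar z\,\bar aS'\,S'')=\mu'\operatorname{Re}(\bar zS'').$$

By Eqs. (10) and (12), every positive multiple of $S'S''$ satisfies Eq. (6) outside the discarded sets.

It remains to clear denominators. The following expressions are polynomials in $(b_1,b')$, with the degree bounds shown.

| Expression | Degree at most |
|:--|:-:|
| $\lvert w\rvert Y$ | $2N$ |
| $\lvert w\rvert^{4N}U$ and $\lvert w\rvert^{4N}V$ | $8N-2$ |
| $\lvert w\rvert^{4N+2}(U+V)S'$ | $10N$ |
| $\lvert w\rvert^2\zeta$ | $4$ |
| $\lvert w\rvert^{4N}S''$ | $8N$ |

Thus $S_1=|w|^{8N+2}(U+V)S'S''$ is a polynomial of degree at most $18N$. This completes the proof of Proposition 1. ∎

## 5 Gaussian Noise

In the absence of noise, the eigenvalues $\lambda_1>\lambda_2\ge\lambda_3\ge\lambda_4$ of $K$ do not depend on the attitude. The largest is simple because two non-collinear vectors determine a rotation. The estimator of Theorem 2 uses the formulas

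$$F_\ell=\Pi^NS_\ell,\qquad \Pi(b)=\prod_{i=2}^4\frac{K(b)-\lambda_iI}{\lambda_1-\lambda_i}. \tag{13}$$

They have degree at most $21N$. Among the nonzero $F_\ell$, the estimator selects one with the largest Rayleigh quotient for $K$. No selection is needed when $m=1$.

**Proof of Theorem 2.** Put $\rho=\sigma\ln(1/\sigma)$. The probability that $|b-A(q)r|>\rho$ decays faster than every power of $\sigma$. When $|b-A(q)r|\le\rho$, the pair $(b_1,b')$ lies in $T_{C\rho}$ for a constant $C$.

The density of $(b_1,b')$ is $O(\sigma^{-6})$, uniformly in $q$. The exceptional set of Proposition 1 therefore has probability $O(\sigma^{-6}\rho^{N^{m+1}})$. For small $\sigma$, these two unfavorable events have total probability at most $\sigma^{N^{m+1}-7}$.

Outside them, both $q_T$ and $q^*$ are within $O(\rho)$ of $\pm q$. By Eq. (6), some $\ell$ satisfies $|\langle S_\ell,q^*\rangle|\ge\gamma|S_\ell|/2>0$. The symmetric matrix $\Pi$ has eigenvalue $1+O(\rho)$ along $q^*$, and norm $O(\rho)$ on the orthogonal complement. Hence $\operatorname{err}(F_\ell,q^*)=O(\rho^N)$.

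Because of the spectral gap, the amount by which the Rayleigh quotient of any $f\neq0$ falls short of its maximum lies between two positive constant multiples of $\operatorname{err}(f,q^*)^2$. The selected formula is therefore also within $O(\rho^N)$ of $q^*$. For small $\sigma$, this angle is below $\sigma^{N-1}$ and the error relative to $q$ is not gross. This proves Eq. (3).

Finally, both estimates are unit quaternions almost surely. With the stated choice of signs,

$$\sup_q\mathbb E|\hat q-q^*|=O\big(\sigma^{N-1}+\sigma^{N^{m+1}-7}\big),$$

which is $O(\sigma^{N-1})$ for $N\ge4$. The differences of the biases and of the covariance matrices are bounded by a constant times this quantity. ∎

In particular, $m=1$ and $N=6$ give one polynomial formula whose bias and covariance agree with those of the q-method through fourth order, at every attitude.

**The remaining entries of Table 1.** The formula $\Pi^N1$ is covariant and has degree at most $3N$. On data within $\rho$ of a noise-free measurement, its error is $O(\rho)$ unless $|\langle1,q^*\rangle|<\rho^{N-1}$. This set of data is invariant under rotations, and $q^*(A(g)b)=\pm g\,q^*(b)$. Averaging over $g$ shows that the exceptional subset has volume $O(\rho^{N-1})$. The density of $b$ is $O(\sigma^{-3n})$, so $\kappa\ge N-1-3n$. Together with Theorem 1, this gives the order $D$ for covariant formulas.

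For $m=4$, use the four columns of $\Pi$ with the same selection rule. Some component of $q^*$ has modulus at least $1/2$, so no gross error occurs while the noise is below a fixed threshold. Hence $\varepsilon(\sigma)\le e^{-\gamma/\sigma^2}$ for small $\sigma$, and $\kappa=\infty$.

## 6 Conclusion

The simple quaternion estimator of [8], used without sequential rotations, has gross-error exponent zero. Polynomial formulas of degree $D$ can raise the exponent to order $D^2$, $D^3$ or $D^4$ with one, two or three formulas, and no further. Covariant formulas, including Newton and power iterations, stop at order $D$.

The results are asymptotic, and the noise threshold in Theorem 2 depends on the degree. They assume exact references and exact arithmetic. They do not cover normalization of the measurements or coefficients tuned to $\sigma$. The constructions establish a theoretical limit, and their degrees are too high to compete in cost with four sequential rotations. The constants in the upper and lower bounds are far apart, and the leading constant of the optimal exponent remains open.
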